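\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\rm T}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hG}{\widehat{\Gamma}}

\title{A short proof of the limit theorem for online censored quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the online censored quantile regression estimator of Deng, Li, Sun and Zhang is uniformly consistent and has the same Gaussian limit as the Peng--Huang estimator computed from all the data. One Gronwall argument yields a linear expansion of the estimating function of a single batch. Convexity then shows that each online update preserves this expansion. No loss function is approximated, consistency is not needed in advance, and the offline limit theorem is obtained along the way. We also show that the original statement requires two corrections. Uniformity holds only away from quantile level zero, and, for batches of comparable size, the stated grid condition gives weak convergence only when the number of batches is bounded.
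\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} allows a covariate to act differently on short and on long survival times. For conditionally independent censoring, \citet{Por03} fitted the model by redistributing the mass of censored observations. \citet{PH08} used a martingale identity to obtain a sequence of convex problems on a grid of quantile levels, and proved consistency and weak convergence by an induction along the grid and product integration. \citet{Hua10} studied a grid-free version. \citet{VWD14} and \citet{He22} derived Bahadur representations, assuming that there is no censoring below some positive quantile level.

When data arrive in batches and cannot be kept, the past can be summarized by an estimate and a weight matrix \citep{Sch16,LS20}. \citet{Deng25} applied this idea to the Peng--Huang estimator. Their main result, Theorems 1 and 2 of that paper, says that the online estimator is uniformly consistent and has the limit law of the oracle estimator, which uses all the raw data. More recently, \citet{HMZZ26} analyzed a different, kernel-smoothed online estimator, under smoother densities and again without censoring at low levels.

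This paper gives a simpler proof of the theorems of \citet{Deng25}. Their route approximates the pooled loss by a sum of batch losses, approximates each past loss by a quadratic, and draws on the asymptotic theory of the estimator in each batch. (We rely on their main text for this description; we have not seen their supplement.) Our proof works with subgradients only and includes the theory for one batch.

There are two difficulties. The first is that errors accumulate along the grid, starting from level zero, where the true coefficient is infinite and the slope matrix degenerates. We follow the compensator term of the estimating equation, which is Lipschitz in the quantile level and starts at zero. One Gronwall inequality for this term gives both the existence of the estimator and its root-$n$ rate. The second difficulty is that the loss is not smooth and the past data are gone. Here it is enough to notice that the gradient of the stored quadratic has the same first-order expansion as the estimating function it replaces. The online part of the proof is then an induction of a few lines.

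The tools are classical. Measuring errors through the mean of the counting process, and solving a linear integral equation at the end, are ideas of \citet{PH08}; the differential equation viewpoint is developed in \citet{Hua10}. Locating a convex minimizer from the behavior on a small sphere follows \citet{Pol91} and \citet{HP93}, and the form of our remainder terms is that of \citet{PP89}. Our contribution is their arrangement into one short argument that covers censoring at all levels.

The original statement cannot be proved word for word. Uniformity over all positive quantile levels fails and must be replaced by uniformity away from zero, as in \citet{PH08}. Also, weak convergence fails under the stated grid condition if the total sample size is of larger order than the largest batch. We prove it for any fixed number of batches, of arbitrary relative sizes. Consistency is proved for a growing number of batches as well.

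Section 2 defines the estimators. Section 3 states the conditions and the results, and Section 4 discusses what remains open. Complete proofs are in Sections A--C of the Supplementary Material, which follows Section 4.

\section{Methodology}

\subsection{Review of martingale-based estimation}

Let the event time $T>0$ and the censoring time $C>0$ be independent given a covariate $Z\in\R^p$ whose first component is $1$. We observe independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. The $\tau$th quantile of $T$ given $Z=z$ is assumed to be
\[
Q(\tau\mid z)=\exp\{z\T\beta_0(\tau)\}.
\]
Put $F(t\mid z)=P(X\le t,\Delta=1\mid z)$, $\widetilde F(t\mid z)=P(X>t\mid z)$ and $H(u)=-\log(1-u)$. The method of \citet{PH08} rests on the identity
\begin{equation}\label{id}
F\{Q(\tau\mid z)\mid z\}=\int_0^\tau\widetilde F\{Q(u\mid z)\mid z\}\dd H(u).
\end{equation}
For a sample of size $n$ and $h\in\R^p$, define
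\[
U_n(h)=\frac1n\sum_{i=1}^nZ_i\Delta_iI(\log X_i\le Z_i\T h),\qquad
V_n(h)=\frac1n\sum_{i=1}^nZ_iI(\log X_i\ge Z_i\T h),
\]
and let $U(h)$ and $V(h)$ be their expectations. By \eqref{id},
\[
c_0(\tau):=U\{\beta_0(\tau)\}=\int_0^\tau V\{\beta_0(u)\}\dd H(u).
\]

Take a grid $0=\tau_0<\dots<\tau_K<1$ with fixed endpoint $\tau_K$ and largest spacing $m$. All estimators are right-continuous step functions on this grid. When $\tau$ and $k$ occur together, $\tau_k$ is the last grid point not exceeding $\tau$. The Peng--Huang estimator $\tb_n$ starts from $\exp\{Z\T\tb_n(0)\}=0$, so that $U=0$ and $V=EZ$ at $\tb_n(0)$. For $k\ge1$, $\tb_n(\tau_k)$ is any minimizer of
\[
l_{kn}(h)=\frac2n\sum_{i=1}^n\Delta_i(Z_i\T h-\log X_i)^+-2h\T c_n(\tau_k),
\qquad c_n(\tau)=\int_0^\tau V_n\{\tb_n(u)\}\dd H(u).
\]
Up to an additive constant, this is the loss (3) of \citet{Deng25}. The estimating function $S_{kn}(h)=U_n(h)-c_n(\tau_k)$ is a subgradient of $l_{kn}/2$ at $h$.

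\subsection{Online estimation}

The observations arrive in $B$ batches of sizes $n_1,\dots,n_B$. Let $N_b=n_1+\dots+n_b$, $N_0=0$ and $\tilde n=\max_bn_b$. A subscript $n_b$ marks a quantity computed from batch $b$ alone. The online estimator $\hb_{N_b}(\tau_k)$ is any minimizer of
\[
G_{kb}(h)=\frac{N_{b-1}}{N_b}\{h-\hb_{N_{b-1}}(\tau_k)\}\T\hG_{N_{b-1}}(\tau_k)\{h-\hb_{N_{b-1}}(\tau_k)\}+\frac{n_b}{N_b}l_{kn_b}(h),
\]
where $\hG_{N_{b-1}}$ is a weight matrix and the first term is absent for $b=1$. The corresponding estimating function is
\begin{equation}\label{H}
H_{kb}(h)=\frac{N_{b-1}}{N_b}\hG_{N_{b-1}}(\tau_k)\{h-\hb_{N_{b-1}}(\tau_k)\}+\frac{n_b}{N_b}S_{kn_b}(h).
\end{equation}
The loss depends only on the symmetric part of the weight matrix, and we use that part whenever $H_{kb}$ serves as a subgradient of $G_{kb}/2$. Symmetrizing does not increase the distance to a symmetric matrix, so the bounds below hold for both versions.

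\subsection{Calculation of the weight matrix}

\citet{Deng25} define the estimator with a consistent estimate of the slope of $U$ at $\beta_0(\tau)$ as the weight. They compute it by the resampling method of \citet{ZL08}. Given auxiliary vectors $\xi_{k1},\dots,\xi_{ks}\in\R^p$ and $M_k=s^{-1}\sum_j\xi_{kj}\xi_{kj}\T$, this is
\begin{equation}\label{rels}
\hG_{N_b}(\tau_k)=\frac1s\sum_{j=1}^s\sqrt{N_b}\,H_{kb}\big\{\hb_{N_b}(\tau_k)+\xi_{kj}/\sqrt{N_b}\big\}\,\xi_{kj}\T M_k^{-1}.
\end{equation}
We cover general consistent weights, and we also prove that \eqref{rels} is consistent.

\section{Asymptotic Properties}

\subsection{Regularity conditions}

Let $f$ and $\widetilde f$ be the derivatives of $F$ and $\widetilde F$ in $t$. Define
\[
A(h)=E\{ZZ\T f(e^{Z\T h}\mid Z)e^{Z\T h}\},\qquad
J(h)=E\{ZZ\T \widetilde f(e^{Z\T h}\mid Z)e^{Z\T h}\},
\]
and write $A_\tau$ and $J_\tau$ for their values at $\beta_0(\tau)$. For a fixed $d>0$, let
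\[
\cB=\Big\{h:\inf_{0<\tau\le\tau_K}\|\upsilon(h)-\upsilon\{\beta_0(\tau)\}\|\le d\Big\}.
\]
Here $\upsilon(h)=E\{Z\exp(Z\T h)\}$ in \citet{Deng25}, whereas $\upsilon=U$ in \citet{PH08}. We allow either choice. Below, $z$ ranges over the support of $Z$ and $\nu$ over $(0,\tau_K)$. The conditions are those of \citet{Deng25}.
\begin{itemize}
\item[(C1)] The derivatives $f(t\mid z)$ and $\widetilde f(t\mid z)$ exist for $t>0$ and are uniformly bounded.
\item[(C2)] The support of $Z$ is compact and $E(ZZ\T)$ is positive definite.
\item[(C3)] For $h\in\cB$, $f(e^{z\T h}\mid z)>0$, and $A(h)^{-1}J(h)$ is bounded on $\cB$.
\item[(C4)] The map $\tau\mapsto A_\tau$ is Lipschitz, and the eigenvalues of $A_\tau$ are bounded away from zero on each interval $[\nu,\tau_K]$.
\item[(C5)] $\min_bn_b\to\infty$ and $m=o(\tilde n^{-1/2})$.
\end{itemize}
Their wording of (C1) is ``bounded above 0''. We read this as boundedness, since an integrable function on $(0,\infty)$ cannot be bounded away from zero. No continuity of the densities is assumed.

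The next condition makes their requirement of a consistent weight precise.
\begin{itemize}
\item[(W)] For each $b<B$, one of the following holds.
\begin{itemize}
\item[(i)] $\sup_{\tau\in[\nu,\tau_K]}\|\hG_{N_b}(\tau)-A_\tau\|=o_p(1)$ for every $\nu$.
\item[(ii)] $\hG_{N_b}$ is given by \eqref{rels}, with $\max_k(\|M_k\|+\|M_k^{-1}\|)=O_p(1)$ and $\max_{k,j}\|\xi_{kj}\|=o_p(\sqrt{N_b})$.
\end{itemize}
\end{itemize}
Part (ii) restricts only the auxiliary draws. It holds, for example, when a fixed number $s\ge p$ of standard normal vectors is shared by all levels.

For bounded measurable $g:[0,\tau_K]\to\R^p$, let $\Phi(g)$ be the unique bounded solution $y$ of
\begin{equation}\label{Phi}
y(\tau)=g(\tau)+\int_0^\tau J_uA_u^{-1}y(u)\dd H(u).
\end{equation}
By (C3) and Gronwall's inequality, $\Phi$ is a bounded linear operator for the supremum norm. With the product integral $\mathcal I(t,\tau)=\prod_{u\in(t,\tau]}\{I_p+J_uA_u^{-1}\dd H(u)\}$ \citep{GJ90}, the solution is $g(\tau)+\int_0^\tau\mathcal I(t,\tau)J_tA_t^{-1}g(t)\dd H(t)$. This is the operator $\int_0^\tau\mathcal I(t,\tau)\dd g(t)$ of \citet{Deng25}, integrated by parts. Finally, let
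\[
\eta(\tau)=Z\Big[\Delta I\{X\le Q(\tau\mid Z)\}-\int_0^\tau I\{X\ge Q(u\mid Z)\}\dd H(u)\Big].
\]
Let $\bar\eta_n$ be its sample mean, and let $\Omega$ be the centered Gaussian process with covariance $E\{\eta(t)\eta(\tau)\T\}$.

\subsection{Expansion of the estimating function}

We say that random maps $R_\tau:\R^p\to\R^p$ \emph{satisfy $\cE(w,n)$} if
\[
R_\tau\{\beta_0(\tau)+v\}=w(\tau)+A_\tau v+o_p(n^{-1/2}+\|v\|)
\]
uniformly over $\tau\in[\nu,\tau_K]$ and $\|v\|\le r_n$, for every $\nu$ and every sequence $r_n\to0$. The first lemma turns information on a subgradient into information on minimizers.

\begin{lemma}\label{conv}
{\rm(a)} Let $g$ be convex on $\R^p$, with subgradient $R(h)$ at $h$, and let $A$ be symmetric with eigenvalues at least $\lambda>0$. If $\|R(h)-A(h-a)\|<\lambda r$ whenever $\|h-a\|=r$, then $g$ has a minimizer, and all minimizers are within distance $r$ of $a$.

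{\rm(b)} Assume {\rm(C4)}. Suppose that $R_\tau$ satisfies $\cE(w,n)$ with $\sup\|w\|=O_p(n^{-1/2})$ and that, with probability tending to one, $R_\tau$ is a subgradient of a convex function $g_\tau$ for all $\tau\in[\nu,\tau_K]$. Then, with probability tending to one, every such $g_\tau$ has a minimizer. All minimizers equal $\beta_0(\tau)-A_\tau^{-1}w(\tau)+o_p(n^{-1/2})$, uniformly on $[\nu,\tau_K]$.

{\rm(c)} Assume {\rm(C1)} and {\rm(C2)}, and let $A(h_0)$ be positive definite. Then $U(h)=U(h_0)$ only for $h=h_0$. As $y\to0$, the equation $U(h)=U(h_0)+y$ is solvable, and all its solutions equal $h_0+A(h_0)^{-1}y+o(\|y\|)$.
\end{lemma}

The second lemma is deterministic and collects what we need from the model.

\begin{lemma}\label{model}
Under {\rm(C1)--(C4)} there are $\delta\in(0,1]$ and $L<\infty$ such that the following hold for all $\tau\in(0,\tau_K]$.

{\rm(a)} $V(h)\to EZ$ as $U(h)\to0$.

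{\rm(b)} If $\|U(h)-c_0(\tau)\|\le2\delta\tau$, then $\|V(h)-V\{\beta_0(\tau)\}\|\le L\|U(h)-c_0(\tau)\|$.

{\rm(c)} If $\sup_h\|U_n(h)-U(h)\|\le\delta$ and $\|c-c_0(\tau)\|\le\delta\tau$, then the function $h\mapsto n^{-1}\sum_i\Delta_i(Z_i\T h-\log X_i)^+-c\T h$ has a minimizer.

{\rm(d)} The function $\beta_0$ is continuously differentiable, with $z\T\beta_0'>0$. Uniformly on each interval $[\nu,\tau_K]$, $U\{\beta_0(\tau)+v\}=c_0(\tau)+A_\tau v+o(\|v\|)$ as $v\to0$.
\end{lemma}

Together they give the expansion for one batch.

\begin{proposition}\label{batch}
Assume {\rm(C1)--(C4)} and $m=o(n^{-1/2})$. With probability tending to one, $\tb_n$ exists at every level of the grid. Moreover, $S_{kn}$ satisfies $\cE\{\Phi(\bar\eta_n),n\}$.
\end{proposition}

The proposition is proved in Section A and the lemmas in Section C.

\subsection{Consistency and weak convergence}

\begin{theorem}\label{cons}
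Under {\rm(C1)--(C5)} and {\rm(W)}, with $B$ fixed, $\sup_{\tau\in[\nu,\tau_K]}\|\hb_{N_B}(\tau)-\beta_0(\tau)\|\to0$ in probability for every $\nu$. The same is true for $B\to\infty$ if $\log B=o(\min_bn_b)$ and {\rm(W)(i)} holds uniformly in $b<B$.
\end{theorem}

\begin{theorem}\label{weak}
Under {\rm(C1)--(C5)} and {\rm(W)}, with $B$ fixed, $\sqrt{N_B}\{\hb_{N_B}(\tau)-\beta_0(\tau)\}$ converges weakly to $A_\tau^{-1}\Phi(\Omega)(\tau)$ in $\ell^\infty([\nu,\tau_K])^p$ for every $\nu$. On the same interval, $\hb_{N_B}$ differs from the oracle estimator $\tb_{N_B}$ by $o_p(N_B^{-1/2})$ uniformly.
\end{theorem}

Both theorems are proved in Section B. The proofs also show that the estimator exists on $[\nu,\tau_K]$ with probability tending to one. The case $B=1$ is the limit theorem of \citet{PH08}.

\citet{Deng25} state their theorems on $(0,\tau_K]$ and do not restrict $B$. The following result explains why we do not.

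\begin{proposition}\label{limits}
Assume {\rm(C1)--(C4)}.

{\rm(a)} For every step function $\hb$ on the grid, $\sup_{\tau\in(0,\tau_K]}\|\hb(\tau)-\beta_0(\tau)\|=\infty$.

{\rm(b)} If $\min_bn_b\to\infty$ and $N_B/\tilde n\to\infty$, there are grids satisfying {\rm(C5)} on which no step function estimator $\hb$ makes $\sqrt{N_B}\{\hb(\tau)-\beta_0(\tau)\}$ bounded in probability at every $\tau$.

{\rm(c)} If all batches have size $n$ and $B\,P(\Delta=0)^n\to\infty$, then with probability tending to one the online estimator is not defined.
\end{proposition}

For batches of comparable size, $N_B/\tilde n$ has the order of $B$. By part (b), condition (C5) then suffices for Theorem~\ref{weak} exactly when $B$ is bounded. By part (c), the growth allowed in Theorem~\ref{cons} is nearly the largest possible under censoring.

\section{Discussion}

The online update uses nothing about censored data beyond convexity and Proposition~\ref{batch}. The same induction therefore applies to other convex losses whose subgradients have such an expansion. Two paragraphs of Section C serve only to keep the hypotheses as \citet{Deng25} state them. They can be skipped if $\upsilon=U$ and $f$ is continuous in $t$.

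We have not proved weak convergence for $B\to\infty$ in the cases that Proposition~\ref{limits} leaves open, namely when one batch holds a fixed fraction of the data or when the grid is finer than (C5) requires. For uncensored data, \citet{VCC19} study how the grid and the number of subsamples must relate to the total sample size. We have also not treated the resampled weights \eqref{rels} for growing $B$. Like the original theorems, our results concern exact minimizers and not the algorithm used to compute them.

\appendix
\section*{Supplementary Material}

Throughout, $L$ is a constant that depends only on the model and may change from line to line. We use three preliminary facts.

\emph{Derivatives.} By (C1), (C2) and dominated convergence, $U$ and $V$ are differentiable with derivatives $A$ and $J$, and $U$ is the gradient of the finite convex function $\phi(h)=E\{\Delta(Z\T h-\log X)^+\}$. On $\cB$, the matrix $A$ is positive definite and, by symmetry, $\|JA^{-1}\|=\|A^{-1}J\|\le L$.

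\emph{The identity \eqref{id}.} Since $f>0$ at $Q(\tau_K\mid z)$, we have $\widetilde F\{Q(\tau_K\mid z)\mid z\}>0$. An atom of $T$ at or below $Q(\tau_K\mid z)$ would thus be a jump of $F$, which (C1) excludes. Writing $T$ as the quantile transform of a uniform variable, we find that both sides of \eqref{id} equal $\int_0^\tau P\{C\ge Q(u\mid z)\mid z\}\dd u$.

\emph{Empirical processes.} The components of the summands of $U_n$ and $V_n$, indexed by $h\in\R^p$, form bounded VC-subgraph classes. Such classes are Donsker \citep[Sections 2.5 and 2.6]{VW96}. Hence $\sqrt n(U_n-U)$ and $\sqrt n(V_n-V)$ converge jointly in the supremum norm to a tight Gaussian process. By (C1), the summands are $L_2$-continuous in $h$, so both processes are asymptotically equicontinuous on bounded sets of $h$. Since
\[
\bar\eta_n(\tau)=(U_n-U)\{\beta_0(\tau)\}-\int_0^\tau(V_n-V)\{\beta_0(u)\}\dd H(u),
\]
the continuous mapping theorem shows that $\sqrt n\,\bar\eta_n$ converges weakly to $\Omega$ in the supremum norm on $(0,\tau_K]$.

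\section{Proofs of Propositions \ref{batch} and \ref{limits}}

\begin{proof}[Proof of Proposition \ref{batch}]
Put
\[
\rho=m+n^{-1}+\sup_h\|U_n(h)-U(h)\|+\sup_h\|V_n(h)-V(h)\|=O_p(n^{-1/2})
\]
and $x(u)=\|c_n(u)-c_0(u)\|$. Almost surely, no hyperplane $\log X=Z\T h$ contains $p+1$ observations. Indeed, their covariates would be linearly dependent, and this would impose a linear relation on conditionally independent continuous variables. So $\|S_{kn}\|\le L/n$ at any minimizer of $l_{kn}$. As $c_n$ and $c_0$ are Lipschitz, there is a constant $L_1\ge1$ such that, whenever $\tb_n(\tau_r)$ exists,
\begin{equation}\label{e}
\|U\{\tb_n(u)\}-c_0(u)\|\le L_1\rho+\min\{x(u),x(\tau_r)\},\qquad \tau_r\le u<\tau_{r+1}.
\end{equation}

\emph{Step 1: existence and rate.} We show that $x(\tau_k)\le\delta\tau_k$ for all $k$ if $\rho$ is below a fixed threshold. By Lemma~\ref{model}(c), this bound also gives the existence of $\tb_n(\tau_k)$. It is trivial for $k=0$. Assume it at all levels below $\tau_k$, and let $u<\tau_k$.

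If $u\ge L_1\rho/\delta$, then $u\ge\tau_1$ and \eqref{e} is at most $2\delta u$, so Lemma~\ref{model}(b) applies. If $u<L_1\rho/\delta$, then $U\{\tb_n(u)\}$ and $c_0(u)$ are both $O(\rho)$, so Lemma~\ref{model}(a) applies. Thus, for a fixed function $\omega$ with $\omega(0+)=0$,
\begin{equation}\label{V}
\|V_n\{\tb_n(u)\}-V\{\beta_0(u)\}\|\le L\{x(u)+\rho\}+\omega(\rho)I(u<L\rho).
\end{equation}
Integrating and using Gronwall's inequality, we get
\begin{equation}\label{x}
x(\tau)\le L\{\rho\tau+\omega(\rho)\min(\tau,\rho)\},\qquad\tau\le\tau_k,
\end{equation}
with $L$ independent of $k$. For small $\rho$, the right side is at most $\delta\tau$, which completes the induction. In particular, \eqref{V} and \eqref{x} hold up to $\tau_K$, and $\sup x\le L\rho$.

\emph{Step 2: expansion.} Let $w_n(\tau)=U_n\{\beta_0(\tau)\}-c_n(\tau)$, so that $\sup\|w_n\|\le L\rho$. We have
\[
S_{kn}\{\beta_0(\tau)+v\}=w_n(\tau)+U_n\{\beta_0(\tau)+v\}-U_n\{\beta_0(\tau)\}+O(m).
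\]
By equicontinuity and Lemma~\ref{model}(d), $S_{kn}$ satisfies $\cE(w_n,n)$. Lemma~\ref{conv}(b) now gives $\tb_n(u)-\beta_0(u)=-A_u^{-1}w_n(u)+o_p(n^{-1/2})$, uniformly on each $[\nu,\tau_K]$.

\emph{Step 3: identification of $w_n$.} Put
\[
D(u)=V_n\{\tb_n(u)\}-V_n\{\beta_0(u)\}+J_uA_u^{-1}w_n(u).
\]
The ratio $\|V\{\beta_0(u)+v\}-V\{\beta_0(u)\}-J_uv\|/\|v\|$ is bounded for $\|v\|\le1$ and tends to zero with $v$ for each $u$. Step 2, equicontinuity and dominated convergence therefore give $\int_\nu^{\tau_K}\|D\|\dd H=o_p(n^{-1/2})$. By \eqref{V}, $\int_0^\nu\|D\|\dd H\le L\rho\{\nu+\omega(\rho)\}$ for small $\rho$. Since $\nu$ is arbitrary, $\int_0^{\tau_K}\|D\|\dd H=o_p(n^{-1/2})$. From the definitions,
\[
w_n(\tau)=\bar\eta_n(\tau)-\int_0^\tau D\dd H+\int_0^\tau J_uA_u^{-1}w_n(u)\dd H(u).
\]
This is equation \eqref{Phi}, so $w_n=\Phi(\bar\eta_n)+o_p(n^{-1/2})$ uniformly.
\end{proof}

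\begin{proof}[Proof of Proposition \ref{limits}]
(a) The step function is constant on $(0,\tau_1)$, whereas $z\T\beta_0(\tau)\to-\infty$ as $\tau\to0$ by \eqref{Q0} below.

(b) Take an equally spaced grid with $m$ of exact order $(\tilde nN_B)^{-1/4}$. Then (C5) holds and $\kappa=m\sqrt{N_B}\to\infty$. By Lemma~\ref{model}(d), $z\T\beta_0'$ is bounded away from zero on $[\tau_K/2,\tau_K]$ for a fixed $z$. Within this interval, a constant is therefore within $\sqrt{\kappa/N_B}$ of $\beta_0$ on only a fraction $O(\kappa^{-1/2})$ of each grid cell. Hence
\[
\int_{\tau_K/2}^{\tau_K}P\big\{\sqrt{N_B}\|\hb(\tau)-\beta_0(\tau)\|\le\sqrt\kappa\big\}\dd\tau\to0.
\]
Boundedness in probability at every $\tau$ would make the integrand tend to one.

(c) With probability tending to one, some batch contains no event. Its loss $l_{1n}$ is linear and nonconstant, so it has no minimizer, and its losses at higher levels are undefined.
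\end{proof}

\section{Proofs of Theorems \ref{cons} and \ref{weak}}

\begin{proof}[Proof of Theorem \ref{weak}]
Let $\bar w_b=\Phi(\bar\eta_{N_b})$, where $\bar\eta_{N_b}$ is the mean of $\eta$ over the first $b$ batches. Then $\sup\|\bar w_b\|=O_p(N_b^{-1/2})$. We prove by induction on $b$ that $H_{kb}$ satisfies $\cE(\bar w_b,N_b)$ and that, with probability tending to one, $G_{kb}$ is convex at all levels in $[\nu,\tau_K]$. For $b=1$ this is Proposition~\ref{batch}.

Assume the claim for $b$. By Lemma~\ref{conv}(b), uniformly on $[\nu,\tau_K]$,
\begin{equation}\label{bah}
\hb_{N_b}(\tau)-\beta_0(\tau)=-A_\tau^{-1}\bar w_b(\tau)+o_p(N_b^{-1/2}).
\end{equation}
Let $b<B$. Under (W)(ii), the claim and \eqref{bah} give, uniformly in $\tau$ and $j$,
\[
\sqrt{N_b}\,H_{kb}\big\{\hb_{N_b}(\tau)+\xi_{kj}/\sqrt{N_b}\big\}=A_\tau\xi_{kj}+o_p(1+\|\xi_{kj}\|).
\]
Substitution in \eqref{rels} yields (W)(i). So in either case $\hG_{N_b}(\tau)=A_\tau+o_p(1)$ uniformly, and $G_{k,b+1}$ is convex with probability tending to one. Combining this with \eqref{bah},
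\[
\hG_{N_b}(\tau)\{\beta_0(\tau)+v-\hb_{N_b}(\tau)\}=\bar w_b(\tau)+A_\tau v+o_p(N_b^{-1/2}+\|v\|).
\]
That is, the stored linear map satisfies the same expansion $\cE(\bar w_b,N_b)$ as $H_{kb}$. By Proposition~\ref{batch}, $S_{kn_{b+1}}$ satisfies $\cE\{\Phi(\bar\eta_{n_{b+1}}),n_{b+1}\}$. Now take the weighted average \eqref{H} of these two expansions. Since
\[
N_b\bar w_b+n_{b+1}\Phi(\bar\eta_{n_{b+1}})=N_{b+1}\bar w_{b+1},\qquad \sqrt{N_b}+\sqrt{n_{b+1}}\le2\sqrt{N_{b+1}},
\]
we obtain the claim for $b+1$.

Thus \eqref{bah} holds for $b=B$. Weak convergence follows because $\Phi$ is bounded and linear, $\sqrt{N_B}\,\bar\eta_{N_B}$ converges weakly to $\Omega$, and $-\Omega$ has the law of $\Omega$. Finally, $N_B\le B\tilde n$ gives $m=o(N_B^{-1/2})$. So \eqref{bah} also applies to the pooled data taken as one batch, and $\tb_{N_B}$ has the same expansion as $\hb_{N_B}$.
\end{proof}

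\begin{proof}[Proof of Theorem \ref{cons}]
For fixed $B$, the result follows from \eqref{bah}. For growing $B$, let $\rho_b$ be the quantity $\rho$ of batch $b$. The bounded differences inequality \citep{McD89} gives $P(\rho_b>\epsilon)\le\exp(-\epsilon^2n_b/L)$ for fixed $\epsilon>0$ and large $\min_bn_b$. Hence $\max_b\rho_b=o_p(1)$.

Let $\lambda>0$ be a lower bound for the eigenvalues of $A_\tau$ on $[\nu,\tau_K]$, and fix a small $r>0$. Step 1 in Section A is deterministic. Together with Lemma~\ref{model}(d), it shows that with probability tending to one, for all $b$, $\tau\in[\nu,\tau_K]$ and $\|v\|\le r$,
\[
\|S_{kn_b}\{\beta_0(\tau)+v\}-A_\tau v\|\le\lambda r/4 .
\]
We may also assume that all weights are within $\lambda/4$ of $A_\tau$. Put $\alpha=N_{b-1}/N_b$ and $e=\hb_{N_{b-1}}(\tau)-\beta_0(\tau)$, with $e=0$ if $b=1$, and suppose that $\|e\|\le r$. On the sphere $\|v-\alpha e\|=(1-\alpha)r$ we have $\|v\|\le r$ and $\|v-e\|\le2(1-\alpha)r$. So \eqref{H} gives
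\[
\|H_{kb}\{\beta_0(\tau)+v\}-A_\tau(v-\alpha e)\|\le\tfrac34\lambda(1-\alpha)r .
\]
By Lemma~\ref{conv}(a), $\|\hb_{N_b}(\tau)-\beta_0(\tau)\|\le\alpha r+(1-\alpha)r=r$. Induction on $b$ finishes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{conv} and \ref{model}}

\begin{proof}[Proof of Lemma \ref{conv}]
(a) On the sphere, $R(h)\T(h-a)>0$, so $g\{h+t(h-a)\}>g(h)$ for all $t>0$. Every point outside the closed ball thus has a larger value than the minimum over the ball.

(b) Apply (a) with $a=\beta_0(\tau)-A_\tau^{-1}w(\tau)$ and $r=\epsilon n^{-1/2}$, for any $\epsilon>0$.

(c) The solutions of $U(h)=U(h_0)+y$ are the minimizers of $\phi(h)-\{U(h_0)+y\}\T h$. Apply (a) with $a=h_0+A(h_0)^{-1}y$ and $r=\epsilon\|y\|$, or with any small $r$ if $y=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{model}]
(a) Lowering the intercept of $\beta_0(\tau)$ by $\epsilon$ changes $\upsilon$ by $O(\epsilon)$, uniformly in $\tau$. So for some $\epsilon>0$, (C3) gives $f\{e^{-\epsilon}Q(\tau\mid z)\mid z\}>0$ for all $\tau$ and $z$. As $f$ vanishes below $Q(0+\mid z)$, this forces $Q(0+\mid z)=0$. By Dini's theorem,
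\begin{equation}\label{Q0}
\sup_zQ(\tau\mid z)\to0\quad\text{as }\tau\to0.
\end{equation}
By \eqref{id} and (C1), it follows that $F\{Q(\tau\mid z)\mid z\}/\tau\to1$ uniformly in $z$. Hence $c_0(\tau)/\tau\to EZ$, and $\gamma_t:=\inf_zF(t\mid z)>0$ for every $t>0$. The first component of $U(h)$ is $E\,F(e^{Z\T h}\mid Z)$, so
\begin{equation}\label{tail}
P(e^{Z\T h}>t)\le\|U(h)\|/\gamma_t .
\end{equation}
Therefore $\|V(h)-EZ\|\le L\,P(X<e^{Z\T h})\le L\{t+\|U(h)\|/\gamma_t\}$ for every $t>0$, which proves (a).

(b) We first claim that, for small $\delta$, the inequality $\|U(h)-c_0(\tau)\|\le2\delta\tau$ implies $h\in\cB$. This is immediate if $\upsilon=U$.

For $\upsilon(h)=E\{Z\exp(Z\T h)\}$, suppose that the claim fails. Then there are $h_j\notin\cB$ and levels $\sigma_j\to\sigma$ with $U(h_j)=c_0(\sigma_j)+o(\sigma_j)$. If $\sigma>0$, Lemma~\ref{conv}(c) gives $h_j\to\beta_0(\sigma)$, a contradiction. So $\sigma=0$ and $U(h_j)=\sigma_j\{EZ+o(1)\}$. By \eqref{tail}, $Z\T h_j\to-\infty$ in probability. Along a subsequence, $h_j/\|h_j\|\to v$ with $Z\T v\le0$ almost surely, and $EZ\T v<0$ by (C2). For $a_j=(2\log\sigma_j,0,\dots,0)\T$, (C1) gives $U(a_j)=O(\sigma_j^2)$. By convexity of $\phi$,
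\[
0\le\sigma_j^{-1}(h_j-a_j)\T\{U(h_j)-U(a_j)\}=\|h_j\|\{EZ\T v+o(1)\}+\{2+o(1)\}|\log\sigma_j| .
\]
Thus $\|h_j\|=O(|\log\sigma_j|)$ and $\sup_zz\T h_j\le o(|\log\sigma_j|)$. By \eqref{tail}, $E\exp(Z\T h_j)\le t+\sigma_j^{1-o(1)}/\gamma_t$ for every $t>0$. So $\upsilon(h_j)\to0$, and by \eqref{Q0} this puts $h_j$ in $\cB$ for large $j$. The claim follows.

Now take $h$ as in (b), and let $y_\theta=(1-\theta)c_0(\tau)+\theta U(h)$ for $\theta\in[0,1]$. By the claim and Lemma~\ref{conv}(c), the equation $U(\cdot)=y_\theta$ has at most one solution $h_\theta$, which lies in $\cB$. For $\theta=0$ and $\theta=1$, the convex function $\phi(a)-y_\theta\T a$ has a unique minimizer and so tends to infinity with $\|a\|$. The same then holds for their convex combinations, so $h_\theta$ exists for all $\theta$. By Lemma~\ref{conv}(c), $h_\theta$ is differentiable in $\theta$, and
\[
\frac{\rm d}{{\rm d}\theta}V(h_\theta)=J(h_\theta)A(h_\theta)^{-1}\{U(h)-c_0(\tau)\}.
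\]
Condition (C3) and the mean value inequality give (b).

(c) If there is no minimizer, the sublevel sets are unbounded. The subgradient inequality along an unbounded sequence in such a set gives a unit vector $v$ with $v\T U_n(h)\le v\T c$ for all $h$. Taking a very negative intercept shows that $v\T c\ge0$. Suppose that this happens for a sequence of values $\delta\to0$. Along a subsequence, $\tau\to\sigma$ and $v\to v_*$, and then $v_*\T U(h)\le v_*\T c_0(\sigma)$ for all $h$, where $c_0(0)=0$.

If $\sigma>0$, then $v_*\T U$ is maximal at $\beta_0(\sigma)$, so $A_\sigma v_*=0$, contrary to (C4). If $\sigma=0$, then $c/\tau\to EZ$, so $EZ\T v_*\ge0$ and $P(Z\T v_*>0)>0$ by (C2). As $t\to\infty$, $v_*\T U(tv_*)\to E\{\Delta(Z\T v_*)^+\}>0$, again a contradiction.

(d) Since $c_0$ is continuous, Lemma~\ref{conv}(c) shows first that $\beta_0$ is continuous and then that $\beta_0'(\tau)=A_\tau^{-1}V\{\beta_0(\tau)\}/(1-\tau)$. This is continuous by (C4). Put $q_z(y)=F(e^y\mid z)$. Differentiating \eqref{id} gives
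\[
q_z'\{z\T\beta_0(\tau)\}\,z\T\beta_0'(\tau)=\widetilde F\{Q(\tau\mid z)\mid z\}/(1-\tau).
\]
The right side is positive and continuous, so $z\T\beta_0'>0$. By dominated convergence in $z$, it remains to show that for each $z$,
\[
q_z(y+t)-q_z(y)-q_z'(y)t=o(t)\quad\text{uniformly in }y\in I_z=[z\T\beta_0(\nu),z\T\beta_0(\tau_K)].
\]
This is immediate if $f$ is continuous in $t$.

In general, the differentiated identity shows that the restriction of $q_z'$ to $I_z$ is continuous. The mean value theorem then covers the case $y+t\in I_z$. Otherwise, split the increment at the endpoint of $I_z$ between $y$ and $y+t$, and use the differentiability of $q_z$ at that endpoint.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Deng et al.(2025)]{Deng25}
Deng, Y., Li, S., Sun, L. and Zhang, B. (2025). Online survival analysis with quantile regression. arXiv:2507.15696.

\bibitem[Gill and Johansen(1990)]{GJ90}
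Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.

\bibitem[He et al.(2022)]{He22}
He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. \emph{Ann. Statist.} 50, 2899--2924.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

\bibitem[Huang(2010)]{Hua10}
Huang, Y. (2010). Quantile calculus and censored regression. \emph{Ann. Statist.} 38, 1607--1637.

\bibitem[Huang et al.(2026)]{HMZZ26}
Huang, Y., Ma, H., Zhang, B. and Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

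\bibitem[Luo and Song(2020)]{LS20}
Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. Ser. B} 82, 69--97.

\bibitem[McDiarmid(1989)]{McD89}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Pakes and Pollard(1989)]{PP89}
Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

\bibitem[Peng and Huang(2008)]{PH08}
Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. \emph{J. Amer. Statist. Assoc.} 103, 637--649.

\bibitem[Pollard(1991)]{Pol91}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Portnoy(2003)]{Por03}
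Portnoy, S. (2003). Censored regression quantiles. \emph{J. Amer. Statist. Assoc.} 98, 1001--1012.

\bibitem[Schifano et al.(2016)]{Sch16}
Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Volgushev et al.(2019)]{VCC19}
Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47, 1634--1662.

\bibitem[Volgushev et al.(2014)]{VWD14}
Volgushev, S., Wagener, J. and Dette, H. (2014). Censored quantile regression processes under dependence and penalization. \emph{Electron. J. Stat.} 8, 2405--2447.

\bibitem[Zeng and Lin(2008)]{ZL08}
Zeng, D. and Lin, D. Y. (2008). Efficient resampling methods for nonsmooth estimating functions. \emph{Biostatistics} 9, 355--363.

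\end{thebibliography}

\end{document}
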